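# Optimal Speed-Up of the Well-Founded Iteration for FOL-Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An FOL-program joins a first-order theory to a set of nonmonotonic rules. Its well-founded semantics, due to Bi, You and Feng, is built by an iteration in which rules and theory exchange information. On a database with $n$ constants this may take polynomially many steps. In this paper, we determine how far the iteration can be shortened by rewriting the program. Programs are fixed and do not mention the constants of the database. We show that every FOL-program with decidable entailment tests can be replaced by one, again with decidable tests, that reports the same true and false atoms after $O(\log n/\log\log n)$ iterations. The rewriting changes the theory and adds predicates, and it need not save running time. We also show that this bound is optimal. There is a program with five universal axioms such that every FOL-program defining the same query needs $\Omega(\log n/\log\log n)$ iterations, whatever its theory, decidable or not. For the one-rule win-move program we prove a lower bound of $\Omega((\log n)^{1/3})$. No complexity-theoretic assumption is used.

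## 1 Introduction

Rules have been combined with fragments of first-order logic in many ways (see, e.g., Lukasiewicz 2010; Eiter et al. 2011; Shen and Wang 2011). Bi, You and Feng (2014a) gave a well-founded semantics for a very general combination, the *FOL-program* $KB=(L,\Pi)$. Here $L$ is a first-order theory, and the rules in $\Pi$ may both query $L$ and derive atoms that $L$ uses. The semantics is the least fixpoint of an operator $W_{KB}$. Each application of the operator passes the literals found so far to the theory and returns the theory's answers to the rules. The number of iterations thus measures the two-way flow of information that motivates the formalism. We ask two questions about it.

- Since the theory is unrestricted, how much of the iteration can be moved into the theory?
- Is there an amount of back-and-forth that no theory can remove?

For example, consider the win-move program, which has an empty theory and the single rule
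$$Win(x)\leftarrow Move(x,y),\ not\ Win(y).$$
On a path with $n$ nodes it takes linearly many iterations. First-order entailment can simulate Turing machines, so one might hope to hand the whole graph to a suitable theory and read off the winner in constantly many steps. This works if the database lists its constants by a successor relation with marked endpoints. In general there is an obstacle. Whatever the theory concludes from the facts about some constants, it still concludes when further constants exist. It has to be told that it has seen all of them.

We determine the worst-case cost of this obstacle. Every FOL-program with decidable entailment tests can be rewritten to finish in $O(\log n/\log\log n)$ iterations on all databases with $n$ constants (Theorem 1). For one program with a Bernays–Schönfinkel theory, no rewriting is asymptotically faster, even with an undecidable theory (Theorem 2). For win-move, every rewriting needs $\Omega((\log n)^{1/3})$ iterations (Theorem 3). A rewriting may use a new theory and new predicates, but it may not name the constants of the database.

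The idea of the upper bound is that a long computation supplies the means to cut itself short. After $t$ iterations, the derived literals are ordered into $t$ levels. These levels can hold a number with $t$ digits in base $t$. Once $t^t>n$, rules and theory can count the constants together, one digit at a time. A theory that knows this count can recognize the whole database and finish the computation.

To our knowledge, the general bounds available for well-founded operators of this kind count ground atoms, and no lower bound on iterations has been given that survives an arbitrary change of theory. The closest results concern logics with embedding-closed quantifiers (Haigora and Luosto 2014). Our lower bounds use a quantitative form of one of their arguments.

The next section recalls the semantics. Section 3 translates between FOL-programs and inductive definitions, preserving the number of iterations up to a constant factor. Section 4 proves the speed-up and Section 5 the lower bounds. Related work is discussed in Section 6 and open questions in Section 7.

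## 2 Language and Notation

We follow Bi et al. (2014a). An FOL-program $KB=(L,\Pi)$ has a first-order theory $L$ and a finite set $\Pi$ of rules
$$H\leftarrow A_1,\dots,A_p,\ not\ B_1,\dots,not\ B_q .$$
For such a rule $r$, let $pos(r)=\{A_1,\dots,A_p\}$ and $neg(r)=\{B_1,\dots,B_q\}$.

A finite set $\Phi_P$ of predicates is fixed, and the head $H$ is an atom over $\Phi_P$. The predicates in a subset $\varOmega\subseteq\Phi_P$ are *shared* with the language of $L$. The other predicates of $\Phi_P$, and their atoms, are *ordinary*; they lie outside that language. Predicates not in $\Phi_P$ are *open*. Each $A_i$ and $B_i$ is either an ordinary atom or a formula in the language of $L$, called an *FOL-formula*.

We separate the program from its data. A *database* $D$ is a finite structure over an input vocabulary $\sigma\subseteq\Phi_P$. Its nonempty universe $C$ serves as the set of constants for grounding. These constants do not occur in $KB$, so the heads and ordinary atoms of $\Pi$ have only variables as arguments. To run $KB$ on $D$, we ground $\Pi$ over $C$ and add the facts of $D$ as rules with empty bodies.

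Let $HB$ be the set of ground atoms over $\Phi_P$ and $C$. Write $\neg.U=\{\neg A\mid A\in U\}$ and $Lit=HB\cup\neg.HB$. For $I\subseteq Lit$, let $I^+=I\cap HB$, and let $I|_\varOmega$ be the set of literals in $I$ with shared predicates. We use the following terms.

- $I$ is *consistent* if it contains no complementary pair. It is *$L$-consistent* if, in addition, $L\cup I|_\varOmega$ is satisfiable.
- $I\vdash A$ means $L\cup I|_\varOmega\models A$.
- $I$ *excludes* $A$ if no consistent $S$ with $I\subseteq S\subseteq Lit$ satisfies $S\vdash A$.

**Definition 1 (Well-founded operator; Bi et al. 2014a).** Let $I$ be $L$-consistent. A set $U\subseteq HB$ is *unfounded* relative to $I$ if the following hold for every $H\in U$.

(a) Every ground rule $r$ with head $H$ satisfies one of these conditions:

- (i) $\neg A\in I\cup\neg.U$ for an ordinary $A\in pos(r)$;
- (ii) $B\in I$ for an ordinary $B\in neg(r)$;
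- (iii) $I\cup\neg.U$ excludes an FOL-formula in $pos(r)$;
- (iv) $I\vdash B$ for an FOL-formula $B\in neg(r)$.

(b) $I\cup\neg.U$ excludes $H$.

Let $U_{KB}(I)$ be the greatest unfounded set. A ground rule $r$ *fires* at $I$ if the ordinary atoms of $pos(r)$ and the negations of those of $neg(r)$ are in $I$, $I\vdash A$ for every FOL-formula $A\in pos(r)$, and $I$ excludes every FOL-formula in $neg(r)$. Let $T_{KB}(I)$ consist of the heads of the rules that fire and all $H\in HB$ with $I\vdash H$. Let $Z_{KB}(I)=\{H\in HB\mid I\vdash\neg H\}$. Then
$$W_{KB}(I)=T_{KB}(I)\cup\neg.U_{KB}(I)\cup\neg.Z_{KB}(I).$$
If $I$ is not $L$-consistent, then $W_{KB}(I)=Lit$.

Bi et al. show that the greatest unfounded set exists and that these operators are monotone. The *well-founded semantics* $WFS(KB,D)$ is the limit of the increasing sequence $W^0=\emptyset$, $W^{t+1}=W_{KB}(W^t)$. It may be inconsistent. It is *total* if it contains $H$ or $\neg H$ for every $H\in HB$.

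**Definition 2 (Queries and iterations).** A predicate $P\in\Phi_P$ *defines the query* that maps $D$ to $\{\bar a\mid P(\bar a)\in WFS(KB,D)\}$. We write $it_{KB}(n)$ for the least $t$ such that $W^t=WFS(KB,D)$ for all $D$ with at most $n$ constants. The program is *effective* if $S\vdash A$ is decidable, where $S$ is a finite set of ground literals and $A$ is $\bot$, a literal, or an instance of an FOL-formula of $\Pi$.

Effectiveness is what a decidable fragment is meant to provide, namely that the tests in Definition 1 can be carried out. The lower bounds do not need it.

One detail of Definition 1 needs attention. If $U$ meets $I^+$, then $I\cup\neg.U$ excludes every formula vacuously. For instance, let $L=\{\forall x\,A(x)\}$, where $A$ is shared and heads no rule. Then $A(a)$ is derived in the first iteration and declared unfounded in the second. We work with the definition as published. Our results also hold if unfounded sets are required to avoid $I^+$ and the iteration is made cumulative. That change removes one case from Lemma 1 and, by Lemma 2, does not affect the programs we construct.

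## 3 FOL-Programs and Inductions

All structures in this section are finite and nonempty, except for models of theories. An *embedding* is an isomorphism onto an induced substructure.

**Definition 3 (Quantifier).** A *quantifier* is a class $Q$ of structures with relations $R_1,\dots,R_r$, where $r\ge1$, that is closed under embeddings: if $\mathfrak A\in Q$ embeds into $\mathfrak B$, then $\mathfrak B\in Q$.

*Extended formulas* are built from atoms and equalities by $\neg$, $\wedge$ and the construct
$$Q\,\bar y_1,\dots,\bar y_r\,(\psi_1,\dots,\psi_r).$$
Under a given assignment, this formula is true if the universe, with the relations $R_i=\{\bar y_i\mid\psi_i\}$, forms a structure in $Q$.

The existential quantifier is the class in which $R_1$ is nonempty, so all first-order formulas are available. A property of a structure and a tuple $\bar x$ that is preserved by embeddings is also expressible. We add a relation $Mark$, let the quantifier ask for a marked tuple with the property, and define $Mark$ by $\bar y=\bar x$.

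**Definition 4 (Induction).** An *induction* $\Psi$ over $\sigma$ has finitely many *working relations* $X_i$. Each has an extended formula $\varphi_i(\bar x_i)$ over $\sigma$ and the working relations. On a database, the working relations start empty. Each step adds to every $X_i$ the tuples that satisfy $\varphi_i$ at the current stage. The *depth* is the number of steps needed to reach the limit. The induction is *effective* if its quantifiers are decidable classes.

We call $X_i(\bar a)$ a *working atom*. It is convenient to use working atoms as arguments. For example, $R(\alpha,\beta)$ with $\alpha=X_i(\bar x)$ and $\beta=X_j(\bar y)$ abbreviates $R_{ij}(\bar x,\bar y)$. A rule or formula written in this way stands for finitely many, one for each choice of indices.

**Lemma 1.** *For every FOL-program $KB$ there is an induction whose stage $t$ represents $W^t$, on every database and for every $t$. The shape of its formulas is independent of $L$, which affects only the classes used as quantifiers. If $KB$ is effective, so is the induction.*

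*Proof.* Represent $I$ by two working relations for each predicate, one for its positive and one for its negative literals. We must define $W_{KB}(I)$ by extended formulas. All notions below are invariant under renaming constants, because the constants do not occur in $KB$.

Let $I'$ be the restriction of $I$ to a nonempty $C'\subseteq C$, and let $A$ be an instance over $C'$. Then:

1. If $I'\vdash A$, then $I\vdash A$.
2. If $I$ is consistent and excludes $A$ over $C$, then $I'$ excludes $A$ over $C'$.

The first fact is monotonicity of entailment. For the second, let $S'\supseteq I'$ be a consistent set over $C'$ with $S'\vdash A$. Then $S'\cup I$ is a consistent extension of $I$ with $S'\cup I\vdash A$.

Hence the properties "$I\vdash A(\bar x)$" and "$I$ is inconsistent or does not exclude $A(\bar x)$" are preserved by embeddings. From these, first-order operations define $L$-consistency, $T_{KB}(I)$ and $Z_{KB}(I)$. They also define, for each rule, the relation listing its *live* instances, which are those satisfying neither (ii) nor (iv). We treat the facts of an input relation $E$ as the live instances of a rule $E(\bar x)\leftarrow$.

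It remains to define $U_{KB}(I)$. Take $I$ and the relations listing live instances as arbitrary data, and consider two kinds of sets $U$.

- $U$ is *weak* if every live instance with head in $U$ satisfies (i) or has an FOL-formula in its positive body.
- $U$ is *strict* if $I\cup\neg.U$ is consistent and excludes every atom of $U$, and every live instance with head in $U$ satisfies (i) or (iii).

Both properties survive when $U$ and the data are restricted to $C'$. For strict sets, apply fact 2 to $I\cup\neg.U$. Therefore "$H$ lies in no weak set" and "$H$ lies in no strict set" are preserved by embeddings, and so are expressible.

Now let $I$ be $L$-consistent and use the actual live instances. Every unfounded set is weak, and the union $U^*$ of all weak sets is weak. If $U^*$ meets $I^+$, then $I\cup\neg.U^*$ excludes everything. In that case $U^*$ is unfounded and equals $U_{KB}(I)$. Otherwise the unfounded sets are exactly the strict sets, and $U_{KB}(I)$ is their union. This case distinction is first-order.

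Each quantifier used is decided by finitely many tests of the form $S\vdash A$, which gives the last claim. ∎

For the converse translation we use programs of a simple form. Call $KB$ *plain* if no positive body contains an FOL-formula and every consistent set of literals is $L$-consistent.

The second condition holds if $L$ is relational and every axiom is a universally closed implication whose conclusion is a conjunction of open atoms, possibly under existential quantifiers. To obtain a model of $L\cup S|_\varOmega$, take the universe $C$, interpret the shared predicates by $S^+$, and make every open atom true.

**Lemma 2.** *Let $KB$ be plain. Then every $W^t$ is consistent. If all atoms of a set $U$ satisfy condition (a) relative to $W^t$, then $\neg.U\subseteq W^{t+1}$.*

*Proof.* For a consistent $S$ and $\ell\in Lit$, we have $S\vdash\ell$ only if $\ell\in S|_\varOmega$. Indeed, if $\ell$ is shared and not in $S$, adding its complement to $S$ gives an $L$-consistent set. If $\ell$ is ordinary, its predicate does not occur in the satisfiable theory $L\cup S|_\varOmega$. It follows that condition (b) always holds. It also follows that, at a consistent stage, new atoms arise only from rules and $Z_{KB}$ contributes nothing new.

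Assume that $W^t$ is consistent and that $U$ satisfies (a). Then $U$ is unfounded, so $\neg.U\subseteq W^{t+1}$. We claim that no atom of $U$ is in $W^{t+1}$.

Otherwise, choose $H\in U\cap W^{s+1}$ with $s\le t$ minimal. Some rule $r$ with head $H$ fires at $W^s$. Its positive atoms lie in $W^s$, so they are outside $U$ and are not false in $W^t$. Its negated ordinary atoms are false in $W^t$, and hence not true. Its negated FOL-formulas are excluded by $W^s$, so the consistent extension $W^t$ does not entail them. It has no positive FOL-formula. Thus $r$ satisfies none of (i)–(iv), a contradiction.

By monotonicity, the negative literals of $W^{t+1}$ are those of $\neg.U_{KB}(W^t)$. The claim applied to this set shows that $W^{t+1}$ is consistent. ∎

Say that $I$ *decides* an atom if it contains the atom or its negation. It decides an FOL-formula if it entails or excludes that formula. By Lemma 2, once the body of every rule for $H$ in a plain program is decided to be true or false, $H$ receives the corresponding value in the next iteration.

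We need one external result. An *existential rule* is a sentence $\forall\bar x\,(\beta\supset\exists\bar z\,\eta)$, where $\beta$ and $\eta$ are conjunctions of relational atoms without constants or equality, and $\beta$ may be empty. It is a Horn sentence.

**Fact (Rudolph and Thomazo 2015; Bourgaux et al. 2021).** *Let $K$ be a decidable class of finite sets of facts over a finite vocabulary, closed under homomorphisms. There is a finite set $\Sigma$ of existential rules, with a nullary predicate $Goal$, such that for every finite set $B$ of facts over that vocabulary, $B\in K$ iff $\Sigma\cup B\models Goal$.*

**Lemma 3.** *For every effective induction $\Psi$ there is an effective plain FOL-program, with a finite Horn theory, that has the following property. On a database where $\Psi$ has depth $T$, its well-founded semantics is consistent and total and is reached in $O(T+1)$ iterations. It contains $Final(\beta)$ exactly for the working atoms $\beta$ in the limit of $\Psi$.*

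*Proof.* The *rank* $\rho(\beta)$ of a working atom is the first stage that contains it, or $\infty$ if there is none. A *stamp* is a working atom or a special symbol $start$, which has rank $0$. We say that $\beta$ *follows* $\alpha$ if $\rho(\beta)=\rho(\alpha)+1<\infty$. Below, $\alpha$ ranges over stamps and $\beta,\gamma$ over working atoms.

The program uses a stamp $\alpha$ as a name for stage $\rho(\alpha)$. The atom $Out(\alpha,\gamma)$ will say that $\gamma$ is missing from that stage. All predicates are ordinary unless stated otherwise.

*Rules for formulas.* Let $\bar x$ list all variables of $\Psi$. We add the rule $Eq(x,x)\leftarrow$ and read equalities as $Eq$-atoms. Each subformula $\psi$ receives a predicate $V_\psi(\alpha,\bar x)$, with the rules
$$
\begin{array}{ll}
V_\psi(\alpha,\bar x)\leftarrow\psi & \text{if $\psi$ is an input atom or an equality},\\
V_\psi(\alpha,\bar x)\leftarrow not\ Out(\alpha,\psi) & \text{if $\psi$ is a working atom},\\
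V_{\neg\psi}(\alpha,\bar x)\leftarrow not\ V_\psi(\alpha,\bar x),\\
V_{\psi\wedge\chi}(\alpha,\bar x)\leftarrow V_\psi(\alpha,\bar x),\ V_\chi(\alpha,\bar x).
\end{array}
$$
For each subformula $\psi=Q\,\bar y_1,\dots,\bar y_r(\psi_1,\dots,\psi_r)$ we take fresh shared predicates $Pos_i$, $Neg_i$, $Neq$, a fresh open predicate $Ans$, and the rules
$$
\begin{array}{l}
Pos_i(\alpha,\bar x,z,\bar w)\leftarrow V_{\psi_i}(\alpha,\bar x[\bar w/\bar y_i]),\\
Neg_i(\alpha,\bar x,z,\bar w)\leftarrow not\ V_{\psi_i}(\alpha,\bar x[\bar w/\bar y_i]),\\
Neq(\alpha,\bar x,z,z')\leftarrow not\ Eq(z,z'),\\
F_\psi(\alpha,\bar x)\leftarrow not\ Ans(\alpha,\bar x),\\
V_\psi(\alpha,\bar x)\leftarrow not\ F_\psi(\alpha,\bar x).
\end{array}
$$

*The theory.* For a structure $\mathfrak A$ in the vocabulary of $Q$, let $\mathfrak A^\#$ consist of the facts $Pos_i(a,\bar c)$ for $\bar c\in R_i$, $Neg_i(a,\bar c)$ for $\bar c\notin R_i$, and $Neq(a,b)$ for $a\ne b$. The dummy argument $a$ ranges over all elements. Let $Q^\#$ be the class of finite sets of facts that contain some $Neq(b,b)$ or admit a homomorphism from $\mathfrak A^\#$ for some $\mathfrak A\in Q$.

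This class is closed under homomorphisms. It is decidable, since a homomorphism from $\mathfrak A^\#$ into a set without facts $Neq(b,b)$ is injective, which bounds the size of $\mathfrak A$. A homomorphism from $\mathfrak A^\#$ to $\mathfrak B^\#$ is an embedding of $\mathfrak A$ into $\mathfrak B$. Hence $\mathfrak B^\#\in Q^\#$ iff $\mathfrak B\in Q$.

Apply the Fact to $Q^\#$ to obtain $\Sigma$, and write $\bar p$ for $(\alpha,\bar x)$. Replace every atom $R(\bar z)$ of $\Sigma$ by a fresh open atom $\hat R(\bar p,\bar z)$, with $Goal$ becoming $Ans(\bar p)$, and quantify $\bar p$ universally. Add the axioms $R(\bar p,\bar z)\supset\hat R(\bar p,\bar z)$ for the shared predicates $Pos_i$, $Neg_i$ and $Neq$. The theory is the union of these sets over all quantified subformulas. All conclusions are open, so the program is plain.

For a consistent $S$ and a ground $\bar p$, let $B=\{R(\bar c)\mid R(\bar p,\bar c)\in S\}$, where $R$ ranges over the shared predicates introduced for $\psi$. Then
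$$S\vdash Ans(\bar p)\quad\text{iff}\quad B\in Q^\#. \tag{1}$$
For the direction from right to left, note that in any model the open atoms with parameter $\bar p$ describe a model of $\Sigma\cup B$.

For the other direction, take a model of $\Sigma\cup B$ in which $Goal$ is false. As $\Sigma$ has no equality, we may duplicate elements so that the constants of $C$ denote distinct elements. Use this model for the open atoms of $\psi$ with parameter $\bar p$. Make all other open atoms true, and interpret the shared predicates by $S^+$. This satisfies the theory and $S|_\varOmega$, and falsifies $Ans(\bar p)$.

Equivalence (1) and the first observation in the proof of Lemma 2 show that the program is effective.

By (1), $Ans(\bar p)$ is decided as soon as the shared atoms with parameter $\bar p$ are. Induction on subformulas now gives the following.

($*$) Suppose that all atoms $Out(\alpha,\cdot)$ are decided. After a constant number of further iterations, all atoms with stamp $\alpha$ defined by the rules above are decided. Moreover, $V_\psi(\alpha,\cdot)$ gives the value of $\psi$ when the true working atoms are those $\gamma$ for which $Out(\alpha,\gamma)$ is false.

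*Rules for stages.* The remaining rules are
$$
\begin{array}{l}
Out(start,\gamma)\leftarrow,\\
Yes(\alpha,X_i(\bar x_i))\leftarrow V_{\varphi_i}(\alpha,\bar x),\\
Next(\alpha,\beta)\leftarrow Out(\alpha,\beta),\ Yes(\alpha,\beta),\\
Out(\beta,\gamma)\leftarrow Next(\alpha,\beta),\ Out(\alpha,\gamma),\ not\ Yes(\alpha,\gamma),\\
Final(\beta)\leftarrow Next(\alpha,\beta).
\end{array}
$$
Call a stamp $\alpha$ of finite rank *settled* if, for all $\gamma$:

- $Out(\alpha,\gamma)$ is decided, and is true iff $\rho(\gamma)>\rho(\alpha)$;
- if $\rho(\gamma)>\rho(\alpha)$, then $Yes(\alpha,\gamma)$ is decided, and is true iff $\gamma$ follows $\alpha$.

By ($*$), the first condition implies the second after constantly many iterations. In particular, $start$ is settled after constantly many iterations.

Let $t\in\{1,\dots,T\}\cup\{\infty\}$, and suppose that all stamps of rank less than $t$ are settled. Let $U_t$ consist of

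- the atoms $Out(\alpha,\gamma)$ with $\rho(\gamma)\le\min(\rho(\alpha),t)$, and
- the atoms $Next(\alpha,\beta)$ such that $\beta$ does not follow $\alpha$, and $\rho(\alpha)<t$ or $\rho(\beta)\le t$.

We check condition (a) for $U_t$. First let $Next(\alpha,\beta)\in U_t$. If $\rho(\beta)\le\rho(\alpha)$, then $\rho(\beta)\le t$, so the body atom $Out(\alpha,\beta)$ is in $U_t$. Otherwise $\rho(\alpha)<t$, so $\alpha$ is settled and $Yes(\alpha,\beta)$ is false.

No atom $Out(start,\gamma)$ is in $U_t$. So let $Out(\beta,\gamma)\in U_t$, and consider its rule with stamp $\alpha$. If $\rho(\gamma)\le\rho(\alpha)$, then $Out(\alpha,\gamma)\in U_t$. Otherwise $\rho(\alpha)<\rho(\gamma)\le t$, and $\alpha$ is settled. If $\beta$ does not follow $\alpha$, then $Next(\alpha,\beta)\in U_t$. If it does, then $\rho(\alpha)<\rho(\gamma)\le\rho(\beta)=\rho(\alpha)+1$. So $Yes(\alpha,\gamma)$ is true and (ii) applies.

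By Lemma 2, all of $U_t$ becomes false in one iteration.

Suppose that $t$ is finite. Ranks have no gaps, so some $\alpha$ has rank $t-1$. For all such $\alpha$ and all $\beta$ of rank $t$, two iterations derive $Next(\alpha,\beta)$ and then $Out(\beta,\gamma)$ for every $\gamma$ with $\rho(\gamma)>t$. The other atoms $Out(\beta,\cdot)$ are in $U_t$. Hence the stamps of rank $t$ are settled after constantly many further iterations.

After $O(T+1)$ iterations all stamps of finite rank are settled, and then $U_\infty$ becomes false. This decides every $Out$-atom and every $Next$-atom, with $Next(\alpha,\beta)$ true iff $\beta$ follows $\alpha$. By ($*$), constantly many further iterations decide all remaining atoms. The resulting stage is total, and it is the limit because all stages are consistent. ∎

Thus effective FOL-programs and effective inductions define the same queries, with the same number of steps up to a constant factor.

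## 4 The Speed-Up

Let $\lambda(n)$ be the least $t\geq 1$ with $t^t>n$. Then $\lambda(n)=O(\log n/\log\log n)$.

**Lemma 4.** *For every effective induction $\Psi$ with working relations $X_i$, there is an effective induction $\Psi'$ with working relations including $Y_i$ such that the following hold on every database with $n$ constants. The limit of $Y_i$ in $\Psi'$ is the limit of $X_i$ in $\Psi$, and $\Psi'$ has depth at most $2\lambda(n)+1$.*

*Proof.* In this proof, "atom" means a working atom of $\Psi$. We first define the new quantifiers.

Consider a structure with relations $First$, $Succ$, $Last$ and $G$ on atoms. It *displays* the number $N$ if there are distinct atoms $\alpha_0,\dots,\alpha_{t-1}$ and a map $g$ from $\{0,\dots,t-1\}$ to itself such that

- $First(\alpha_0)$, $Last(\alpha_{t-1})$, and $Succ(\alpha_j,\alpha_{j+1})$ for all $j<t-1$;
- $G(\alpha_j,\alpha_{g(j)})$ for all $j<t$; and
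- $N=\sum_{j<t}g(j)\,t^j$.

The displayed numbers form a finite set that can be computed from the structure. A displayed number remains displayed after an embedding. Therefore the following classes are decidable quantifiers.

- $Big$: the structure displays a number smaller than the size of its universe.
- $Lim_i$, which has in addition the relations of $\sigma$ and a relation $Mark$: the structure displays some $N$ and has an induced substructure with exactly $N+1$ elements on which $\Psi$ puts a marked tuple into the limit of $X_i$.

The induction $\Psi'$ has the working relations $X_i$ and $Y_i$, and two binary relations $Before$ and $Dig$ on atoms. An atom is *present* if it is true at the current stage. It is *new* if it is not present and the next step of $\Psi$ would add it. The updates are listed below; the condition $Long$ is defined after the first one.

**1.** *If $Long$ is false, add all new atoms, and add $Before(\alpha,\beta)$ for all present $\alpha$ and new $\beta$.*

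After $t$ steps that add atoms, $Before$ orders the present atoms into $t$ levels, which we number $0,\dots,t-1$. First-order formulas define the lowest level $First$, the highest level $Last$, and the relation $Succ$ between consecutive levels. If $G$ describes a function $g$ from levels to levels, exactly one number is displayed, namely $\sum_j g(j)t^j$.

Let $Long$ say that some atom is present and that $Big$ fails when $G$ sends every level to the highest one. The displayed number is then $t^t-1$. So $Long$ holds iff $t\geq 1$ and $t^t>n$.

**2.** *If no atom is new, copy each $X_i$ to $Y_i$.*

**3.** *If $Long$ holds, add $Dig(\alpha,\beta)$ for all $\alpha$ and $\beta$ chosen as follows.* The atom $\alpha$ lies in the highest level that has no $Dig$-value yet. The atom $\beta$ lies in the highest level for which $Big$ holds of the function $G_{\alpha\beta}$. This function agrees with $Dig$ where $Dig$ is defined, sends the level of $\alpha$ to that of $\beta$, and sends all other levels to level $0$. It is first-order definable with parameters $\alpha,\beta$.

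**4.** *If $Long$ holds and every level has a $Dig$-value, add to $Y_i$ each tuple $\bar a$ for which $Lim_i$ holds with $G=Dig$ and $Mark=\{\bar a\}$.*

Update 2 applies only at the limit of $\Psi$, so it is always correct. If $\Psi$ has depth less than $\lambda(n)$, then $Long$ never holds, and update 2 ends the computation one step after $\Psi$ does.

Otherwise $Long$ becomes true after $t=\lambda(n)$ steps, and from then on the levels are frozen. Each of the next $t$ steps fixes one digit, starting with the most significant. It chooses the greatest digit that keeps the number below $n$. Since $n-1<t^t$, the relation $Dig$ finally displays $n-1$. The only induced substructure with $n$ elements is the whole database, so update 4 gives the correct $Y_i$ in one more step. ∎

**Theorem 1.** *Let $KB$ be an effective FOL-program. There is an effective FOL-program $KB'$, with the same input vocabulary and a finite Horn theory, such that*
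$$it_{KB'}(n)=O(\log n/\log\log n).$$
*Its well-founded semantics is always consistent and total. For each $P\in\Phi_P$ it has predicates $P^+$ and $P^-$ such that, for every database $D$ and tuple $\bar a$,*
$$
\begin{aligned}
P(\bar a)\in WFS(KB,D)&\iff P^+(\bar a)\in WFS(KB',D),\\
\neg P(\bar a)\in WFS(KB,D)&\iff P^-(\bar a)\in WFS(KB',D).
\end{aligned}
$$

*Proof.* Apply Lemmas 1, 4 and 3 in this order. Take as $P^+$ and $P^-$ the $Final$-predicates for the two relations $Y_i$ that represent the positive and negative literals of $P$. ∎

The theorem covers programs whose semantics is partial or inconsistent. An undefined atom has neither $P^+$ nor $P^-$, and a contradictory atom has both.

If the database supplies a successor relation through all its constants, with marked endpoints, no counting is needed. A single quantifier can ask for a successor path between the endpoints and run $\Psi$ on the elements of that path. Lemma 3 then gives constantly many iterations. We next show that for general databases the bound of Theorem 1 cannot be lowered.

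## 5 Lower Bounds

We arrange databases in a long chain along which every quantifier behaves as a threshold test. If tuples have few types, one iteration can test only few thresholds.

**Definition 5 (Graded chain).** Fix $k\ge1$. A *graded chain* of length $M$ and width $N$ consists of nonempty sets $\mathcal D_1,\dots,\mathcal D_M$ of databases and functions $tp_0,tp_1,\dots$. Each $tp_j$ assigns a *type* $tp_j(D,\bar a)$ to every $k$-tuple $\bar a$ of every database $D$ in the chain, and takes at most $N$ values. Two conditions are required.

- **(C1)** The type $tp_0(D,\bar a)$ determines the atoms and equalities that $\bar a$ satisfies. The type $tp_{j+1}(D,\bar a)$ determines $tp_j(D,\bar a)$. For each map $\pi$ from $\{1,\dots,k\}$ to itself, $tp_j(D,\bar a)$ determines $tp_j(D,a_{\pi(1)},\dots,a_{\pi(k)})$.
- **(C2)** Let $m<m'$, $D\in\mathcal D_m$, $D'\in\mathcal D_{m'}$ and $tp_{j+1}(D,\bar a)=tp_{j+1}(D',\bar b)$. Then some injection from $D$ to $D'$ maps $\bar a$ to $\bar b$ and preserves $tp_j$ on all $k$-tuples.

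**Lemma 5.** *For every FOL-program there are $k,c\ge1$, independent of its theory, with the following property. For every graded chain for $k$-tuples and every $t$, there is an interval $J\subseteq\{1,\dots,M\}$ with*
$$|J|+1\ \ge\ \frac{M+1}{(N+1)^{ct}}$$
*such that, on the databases with index in $J$, whether $P(a_1,\dots,a_r)\in W^t$ depends only on $P$ and $tp_{ct}(D,a_1,\dots,a_k)$.*

*Proof.* Take the induction of Lemma 1. Let $k$ bound its arities and its number of variables, and let $c$ bound its number of quantifier occurrences. We view $k$-tuples as assignments. Call a formula *$j$-uniform on $J$* if, on the databases with index in $J$, its truth at the current stage depends only on $tp_j$.

We argue by induction on $t$, starting from $J=\{1,\dots,M\}$ and empty working relations. Given the claim for $t$, all atomic formulas are $ct$-uniform by (C1). Uniformity is preserved by Boolean operations, by increasing $j$, and by shrinking $J$.

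Consider $\chi=Q\,\bar y_1,\dots,\bar y_r(\psi_1,\dots,\psi_r)$, where the $\psi_i$ are $j$-uniform on $J$. For each value $p$ of $tp_{j+1}$, let $m_p$ be the least index in $J$, if there is one, at which some tuple $\bar a$ of type $p$ satisfies $\chi$ in some database $D$.

Let $\bar b$ have type $p$ in a database $D'$ whose index lies in $J$ and exceeds $m_p$. The injection given by (C2) preserves the truth value of every $\psi_i$ under every assignment. It therefore embeds the structure that the $\psi_i$ define at $(D,\bar a)$ into the one they define at $(D',\bar b)$. Hence $\bar b$ satisfies $\chi$. So for tuples of type $p$, the formula $\chi$ is false below $m_p$ and true above it.

Delete the at most $N$ indices $m_p$ from $J$. This leaves at most $N+1$ intervals, possibly empty, and $\chi$ is $(j+1)$-uniform on each of them. The longest one, $J'$, satisfies $|J'|+1\ge(|J|+1)/(N+1)$. Treating all quantifier occurrences in this way, innermost first, proves the claim for $t+1$. ∎

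We now give a program for which Theorem 1 is optimal. It counts a set by binary search, with the rules proposing bounds and the theory testing them.

**Example 1.** For $d\ge1$ and $1\le m\le2^d$, the database $D_{d,m}$ has *positions* $0,\dots,d$ and $m$ further constants, called *items*. The relation $Item$ holds of the items, $First$ of $0$, and $Last$ of $d$. The relation $Succ$ is the successor relation on the positions, and $Lt$ is the usual strict order on $\{1,\dots,d\}$.

The program $KB_0$ has the shared predicates $First'$, $Succ'$, $Last'$, $\mathit{Diff}$, $Low$ and the open predicates $Bit$, $Same$, $Geq$, $Fail$. Its rules are
$$
\begin{array}{ll}
First'(j)\leftarrow First(j). & Last'(j)\leftarrow Last(j).\\
Succ'(j,l)\leftarrow Succ(j,l). & Eq(x,x)\leftarrow.\\
\mathit{Diff}(x,y)\leftarrow Item(x),Item(y),not\ Eq(x,y).\quad & Low(i,i)\leftarrow.\\
Low(i,j)\leftarrow Lt(j,i),Zero(j). & Zero(i)\leftarrow not\ Fail(i).\\
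Odd\leftarrow Last(i),Zero(i).
\end{array}
$$
Its theory consists of the universal closures of
$$
\begin{array}{ll}
(A1)& First'(j)\supset Same(i,x,y,j)\wedge Geq(i,x,j),\\
(A2)& Same(i,x,y,j)\wedge Succ'(j,l)\wedge(Bit(i,x,l)\equiv Bit(i,y,l))\supset Same(i,x,y,l),\\
(A3)& Same(i,x,y,j)\wedge Last'(j)\wedge \mathit{Diff}(x,y)\supset Fail(i),\\
(A4)& Geq(i,x,j)\wedge Succ'(j,l)\wedge(Bit(i,x,l)\vee Low(i,l))\supset Geq(i,x,l),\\
(A5)& Geq(i,x,j)\wedge Succ'(j,l)\wedge Bit(i,x,l)\wedge Low(i,l)\supset Fail(i).
\end{array}
$$
The program is plain. It is effective because its entailment tests are satisfiability problems in the Bernays–Schönfinkel class.

**Lemma 6.** *$Odd\in WFS(KB_0,D_{d,m})$ iff $m$ is odd.*

*Proof.* We write numbers with $d$ bits, bit $1$ being the most significant. Fix $i\in\{1,\dots,d\}$. Let $S$ be a consistent set that decides all atoms $Low(i,\cdot)$ and gives $First'$, $Succ'$, $Last'$ and $\mathit{Diff}$ their intended values. Let $u$ be the number whose bit $l$ is $0$ iff $Low(i,l)\in S$. We claim that
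$$S\vdash Fail(i)\quad\text{iff}\quad m-1>u. \tag{2}$$

In a model where $Fail(i)$ is false, $Bit(i,x,\cdot)$ assigns a number to each item $x$. By (A1)–(A3), different items have different numbers. If a number exceeded $u$, then (A1) and (A4) would carry $Geq$ along the prefix on which the two agree, and (A5) would give $Fail(i)$. Hence $m\le u+1$.

Conversely, let $m\le u+1$. Number the items $0,\dots,m-1$ and give every other constant the number $0$. Take the universe $C$ and interpret the shared predicates by $S^+$. Let $Bit(i,x,\cdot)$ give the bits of the number of $x$. For positions $j$, let $Same(i,x,y,j)$ say that the numbers of $x$ and $y$ agree on the first $j$ bits. Let $Geq(i,x,j)$ say that each of the first $j$ bits of the number of $x$ is at least the corresponding bit of $u$. Make the remaining open atoms with first argument $i$ false, including $Fail(i)$, and make all other open atoms true. This satisfies (A1)–(A5), which proves (2).

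We now show by induction on $i$ that $Zero(i)$ is eventually decided, and is true iff bit $i$ of $m-1$ is $0$. Once this holds for $1,\dots,i-1$, all atoms $Low(i,\cdot)$ become decided. The number $u$ then consists of the first $i-1$ bits of $m-1$, followed by a zero and then by ones. So $m-1>u$ iff bit $i$ of $m-1$ is $1$. Since (2) applies to every consistent extension of the current stage, $Fail(i)$ is entailed in that case and excluded otherwise. By Lemma 2, $Zero(i)$ receives the claimed value.

Finally, $Odd$ is true iff the last bit of $m-1$ is $0$. ∎

**Theorem 2.** *Let $KB$ be an FOL-program, with an arbitrary first-order theory, that defines the same query as $Odd$ in $KB_0$ on the databases $D_{d,m}$. Then*
$$it_{KB}(n)=\Omega(\log n/\log\log n).$$
*The implied constant does not depend on the theory.*

*Proof.* Take $k$ and $c$ from Lemma 5. For large $n$ let $d=\lfloor\log_2n\rfloor-1$, so that every $D_{d,m}$ has at most $2^d+d+1\le n$ constants. Let $M=2^d$ and $\mathcal D_m=\{D_{d,m}\}$.

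For every $j$, let $tp_j$ record which entries of a tuple are which positions, and which of the remaining entries are equal. There are at most $N=(d+1+k)^k$ types, and (C1) holds. For (C2), fix the positions and extend $\bar a\mapsto\bar b$ to any injection on the items.

Apply Lemma 5 with $t=it_{KB}(n)$. The tuple $(0,\dots,0)$ has the same type in all these databases, so the query has the same answer for all $m\in J$. By Lemma 6, $|J|\le1$. Hence $2(N+1)^{ct}>2^d$, and
$$t>\frac{d-1}{c\,\log_2\big((d+1+k)^k+1\big)}=\Omega(d/\log d).\qquad ∎$$

This bound is caused by the exchange with the theory, and faster rule evaluation does not remove it. Suppose that after every iteration we may also run a fixed normal logic program to completion on the current literals, and add its output to them. Enlarge $k$ to cover the variables and arities of that program, and use only indices $m\ge k$. If two $k$-tuples have the same type, any change of one entry in the first can then be matched in the second. So existential quantifiers preserve uniformity without shrinking $J$. The well-founded semantics of a normal program is obtained by repeatedly evaluating first-order formulas in these variables (Van Gelder 1993), so it is uniform as well. The proof goes through with $M=2^d-k+1$.

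We return to the example of the introduction. Although win-move needs no theory at all, no theory can bring it down to constantly many iterations.

**Theorem 3.** *Let $KB$ be an FOL-program, with an arbitrary first-order theory, that defines the same query as $Win$ in the win-move program on finite directed trees. Then $it_{KB}(n)=\Omega((\log n)^{1/3})$.*

*Proof.* Take $k$ and $c$ from Lemma 5, fix $t\ge1$, and let $h=ct+1$. For $m\ge1$ we build trees whose nodes carry a *height* and a label, *won* or *lost*. A child has height one less than its parent. The children are specified as follows.

- A node of height $0$ is lost and has no children.
- Every node of height at least $2$ has $m$ won children.
- Every won node has, in addition, one lost child.

Let $Move$ lead from parents to children. Heights and labels are not part of the database. A node is won iff it has a lost child, so $Win$ holds exactly at the won nodes. Let $\mathcal D_m$ consist of the two trees whose root has height $h$, one with a won root and one with a lost root.

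The *span* of a tuple consists of its entries and their ancestors. Let $tp_j(D,\bar a)$ be the isomorphism type of the span, with $\bar a$ distinguished, all heights shown, and labels shown at heights at most $j$. Then (C1) holds. A type is determined by the heights of the lowest common ancestors of all pairs of entries, including equal entries, and by the visible labels on the $k$ paths to the root. So we may take
$$N=(h+1)^{k^2}\,2^{k(h+1)}=2^{O(t)}.$$

To verify (C2), let $D$ and $D'$ have parameters $m<m'$. We use two observations.

1. The subtree at a node of $D$ embeds, preserving heights and labels, into the subtree at any node of $D'$ with the same height and label.
2. The subtree at a lost node of $D$ of positive height embeds into the subtree at any won node of $D'$ of that height, changing only the label of its root.

Suppose that $tp_{j+1}(D,\bar a)=tp_{j+1}(D',\bar b)$, and let $f$ be the corresponding isomorphism of spans. For each node $u$ in the span of $\bar a$, we extend $f$ to the subtrees at the children of $u$ outside the span.

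If $u$ has height at most $j+1$, then $u$ and $f(u)$ have the same label, and so do their corresponding children in the spans. Outside the span, $f(u)$ therefore has at least as many children of each label as $u$. We apply observation 1.

If $u$ has height at least $j+2$, let $s$ be the number of its children in the span. It has at most $m+1-s$ other children. The node $f(u)$ has at least $m'-s\ge m+1-s$ won children outside the span. We map the former injectively to the latter and apply observations 1 and 2. Labels change only at these children, whose height is at least $j+1$.

The resulting injection preserves the root, parents, heights, and all labels at heights at most $j$. It maps the span of every tuple onto the span of its image, so it preserves $tp_j$. This proves (C2).

Now take $M=2(N+1)^{ct}=2^{O(t^2)}$. The interval of Lemma 5 is nonempty; let $m$ belong to it. Since $h>ct$, the constant tuples at the roots of the two trees in $\mathcal D_m$ have the same $tp_{ct}$. So after $t$ iterations the query predicate holds of both roots or of neither. Exactly one root is won, so on one of the trees the iteration has not finished. Both trees have at most $(M+2)^h=2^{O(t^3)}$ nodes. As $t$ was arbitrary, the bound follows. ∎

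## 6 Related Work

The operator studied here is that of Bi et al. (2014a), which extends the well-founded semantics of Van Gelder et al. (1991). Later work treats such semantics through approximation fixpoint theory (Bi et al. 2014b; Liu et al. 2016). For related combinations of rules and ontologies, complexity is analyzed in terms of the number of ground atoms and the cost of entailment (Eiter et al. 2011; Ji et al. 2017). Killen and You (2026) lower the cost of evaluating ontology queries by changing the semantics. We keep the semantics and ask how many iterations a query needs over all programs that define it.

The closest work is on embedding-closed quantifiers. Dawar and Grädel (2010) prove a zero-one law for finite-variable logic with finitely many of them. Haigora and Luosto (2014) show that formulas of this logic eventually become quantifier-free along chains of quasi-homogeneous structures. They also introduce an embedding game and use it to separate quantifier ranks. Lemma 5 is a quantitative version of the threshold argument in their Lemma 5.4, with (C2) playing the part of a move in such a game. The passage from $Q$ to $Q^\#$ follows their Theorem 3.4. Their chain theorem gives undefinability on a fixed chain. We use a growing family of chains to bound the depth of a query that is definable, and we prove a matching upper bound for all effective inductions. Keeping the longest interval is the familiar adversary for parallel search (Snir 1985).

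Using derived atoms to name stages goes back to stage comparison (Moschovakis 1974; Gurevich and Shelah 1986). For normal programs, the correspondence between the well-founded semantics and fixpoint logic is due to Van Gelder (1993), and Flum et al. (1997) show that total programs suffice. Lemma 3 is a version with quantifiers that also controls the number of iterations. Extracting an order from a generic computation, and then computing on that order, is an idea of Abiteboul and Vianu (1991). The expressive power of Horn theories that we use is due to Rudolph and Thomazo (2015) and Bourgaux et al. (2021).

Kolaitis (1991) used game trees to show that stratified programs are weaker than fixpoint logic. The trees of Theorem 3 are of the same kind. Our theorem allows an arbitrary first-order theory at every step and gives a rate of growth.

## 7 Conclusion and Future Directions

We have shown that every effective FOL-program can be rewritten to reach its well-founded semantics in $O(\log n/\log\log n)$ iterations. For one program with a universal theory, no choice of rules and first-order theory improves on this order of growth.

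Two questions remain open. First, the theory produced by Theorem 1 has decidable entailment tests, but these may be expensive, and it need not lie in the same fragment as the original theory. We do not know the optimal number of iterations when the rewriting must stay within a given description logic. Second, our tight example has a nonempty theory. For win-move we have only placed the optimum between $(\log n)^{1/3}$ and $\log n/\log\log n$, and we do not know whether some normal logic program attains the upper bound.
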